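# Safe Policy Improvement for POMDPs via Quantum Planning: A Superpolynomial Speedup in the Oracle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the planning problem behind *safe policy improvement* (SPI) for partially observable Markov decision processes (POMDPs). Given a model and a behavior policy, the task is to match, up to $\varepsilon$, every history-dependent policy whose trajectory distribution is within Kullback–Leibler divergence $K\ge1$ of the behavior policy's. Returns lie in $[0,1]$, the horizon is $H$, and $\lambda=K/\varepsilon$. We make no finite-history, observability or mixing assumption.

We give a quantum algorithm that queries the model in superposition and makes each decision with $H\cdot(\lambda\log H)^{O(\lambda\log\lambda)}$ queries. If $\varepsilon\le1/16$ and $\lambda$ lies between a constant and $\sqrt H$, then in the worst case classical algorithms need $H^{\Omega(\lambda/\log\lambda)}$ queries to the same oracle, and quantum algorithms need $2^{\Omega(\lambda)}$. For slowly growing $K$, the quantum cost is thus almost linear in $H$ while the classical cost is superpolynomial.

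For POMDPs given by tables, the quantum running time is a function of $\lambda$ times a fixed polynomial in $H$ and the input size. With observed rewards and a known bound on the number of states, we also derive an offline SPI guarantee. Its model-fitting step is not claimed to be computationally efficient.

## 1 Introduction

In offline reinforcement learning (RL), an agent must choose a policy using trajectories that a *behavior policy* collected earlier. Safe policy improvement asks that the new policy be, with high probability, nearly as good as the old one or better (Thomas et al. 2015; Laroche et al. 2019).

Simão, Suilen and Jansen (2023) brought SPI with memory to POMDPs. To make the problem tractable, they assume that every long history is bisimilar to a short one, which turns the POMDP into a finite MDP. As they note, two of their three benchmarks violate this assumption for every history length.

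Without the assumption there are two obstacles. The statistical one is that the data say little about trajectories that the behavior policy rarely produces. The usual remedy is a *trust region*, which keeps the new trajectory distribution close to the old one. The computational obstacle is that the best policy in this region may depend on the whole history. We ask what it costs to act as well as that policy.

With deterministic observations, one can simulate many trajectories and replay the best. With random observations this fails, because a high return may be due to luck. The standard way to separate good actions from luck is to nest simulations, and each level of nesting multiplies the cost by a power of $H$.

**Our approach.** We show that on a quantum computer a level of nesting costs only a power of $\lambda\log H$. We represent a policy by the superpositions of its trajectories from every history. These states define a chain of projections, one for each time step. The advantages at *all* histories can be read off the triangular part of a single operator with respect to this chain. The updated policy is then given *exactly* by one well-conditioned linear system. Hence all exponentially many action distributions can be updated together, without estimating any single advantage.

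This gives the following numbers of model queries per decision.

| Algorithm | Queries | Reference |
|---|---|---|
| Quantum, upper bound | $H\cdot(\lambda\log H)^{O(\lambda\log\lambda)}$ | Theorem 1 |
| Quantum, lower bound | $2^{\Omega(\lambda)}$ | Theorem 2 |
| Classical, lower bound | $H^{\Omega(\lambda/\log\lambda)}$ | Theorem 2 |

The lower bounds hold for $\varepsilon\le1/16$ and $\lambda$ between a constant and $\sqrt H$.

**Scope.** Superposition is needed only for the model. Data collection and deployment are classical interactions with the environment. The improved policy is a quantum procedure that maps histories to actions, and is not a small finite-state controller. The lower bounds concern oracle access, and we prove none for POMDPs given by tables.

## 2 Background

### 2.1 POMDPs, Histories, and FSCs

A POMDP has finite sets $S,A,Z$ of states, actions and observations, an initial belief, transition and observation kernels, and rewards. We work with its *history MDP*.

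Fix $H\ge2$, put $n=2H$, and embed $A$ and $Z$ in one alphabet $\Sigma$. A *history* is a word of length at most $n$. Odd positions hold actions and even positions hold observations. A *decision history* has even length less than $n$, and a *trajectory* has length $n$. We write $g\preceq h$ if $g$ is a prefix of $h$.

A policy $\pi$ gives a distribution of the next symbol at each decision history, and the environment gives one at each history of odd length. At impossible histories we fix arbitrary distributions. Together they form a *kernel* $p$. We write $p(y\mid h)$ for the probability of the next symbol $y$. For $g\preceq h$, we write $p(h\mid g)$ for the product of these probabilities from $g$ to $h$.

Let $\mathbb P_\pi$ be the law of the trajectory $x$, and let $r(x)\in[0,1]$ be its return. Define
$$\rho(\pi)=\mathbb E_\pi[r],\qquad \mathrm{KL}(\sigma\|\pi)=\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_\pi).$$

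A discounted POMDP with rewards in $[0,1]$ fits this description. Take $H=\lceil\ln(1/\varepsilon)/(1-\gamma)\rceil$, and let $r$ be $1-\gamma$ times the discounted sum of the first $H$ belief-averaged rewards. Truncation changes the normalized performance by at most $\varepsilon$.

The behavior policy $\pi_\beta$ is arbitrary. The main example is a *finite-state controller* (FSC), which draws actions using a memory node that is updated from the history.

**Definition 1 (Model oracle).** On input $(x,t)$, the oracle returns the next-symbol distribution at the prefix $x_{\le t}$ under $\pi_\beta$ if $t<n$, and $r(x)$ if $t=n$. The answers are rational. A quantum algorithm may query the oracle in superposition.

For a POMDP and an FSC given by rational tables, belief updates compute the oracle in time polynomial in $H$ and the input size.

### 2.2 Quantum Encodings of Operators

A circuit $U$ *encodes* a contraction $X$ with error $\xi$ if $\|(\langle0|\otimes I)U(|0\rangle\otimes I)-X\|\le\xi$, where $|0\rangle$ is the initial state of its ancillas. Encoding a family $(X_t)$ means encoding $\sum_t|t\rangle\langle t|\otimes X_t$.

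We use the following results of Gilyén et al. (2019).

**Fact 1.** Encodings are closed under adjoints, products, adding controls, and linear combinations whose coefficients have absolute sum at most one.

Let $f$ be a real odd polynomial of degree $d$ with $|f|\le1$ on $[-1,1]$. Then $O(d)$ uses of an encoding of $X$ give an encoding of the operator obtained by applying $f$ to the singular values of $X$. The additional gates per use are linear in the number of ancillas.

For $\alpha\ge1$ and $0<\eta<1/2$, there are such polynomials of degree $O(\alpha\log(\alpha/\eta))$ within $\eta$ of each of the following:

- $\alpha x$ on $[0,1/(2\alpha)]$;
- $1$ on $[1/\alpha,1]$;
- $1/(4\alpha x)$ on $[1/(2\alpha),1]$.

The rotation angles of these circuits are efficiently computable (Haah 2019).

## 3 Quantum SPI for POMDPs

**Formal problem statement.** Let $K\ge1$, $0<\varepsilon\le1/2$ and $\lambda=K/\varepsilon$. The trust region is
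$$\Pi_K=\{\sigma:\mathrm{KL}(\sigma\|\pi_\beta)\le K\}.$$
A *$(K,\varepsilon)$-planner* is an algorithm that uses the model oracle to choose actions during an episode. In every model, its expected return must be at least $\sup_{\sigma\in\Pi_K}\rho(\sigma)-\varepsilon$. Its own policy need not lie in $\Pi_K$. Since $\pi_\beta\in\Pi_K$, a planner loses at most $\varepsilon$ against the behavior policy in the model.

**Theorem 1 (Quantum planning in a trust region).** Every model and behavior policy determine a policy $\pi_I$ such that
$$\rho(\pi_I)\ge\sup_{\sigma\in\Pi_K}\rho(\sigma)-\varepsilon,\qquad \mathrm{KL}(\pi_I\|\pi_\beta)\le4\lambda,$$
and the following holds. Given the model oracle, a decision history $h$ and $0<\tau\le1/2$, a quantum algorithm samples from $\pi_I(\cdot\mid h)$ within total variation $\tau$, using
$$H\cdot\big(\lambda\log(H/\tau)\big)^{O(\lambda\log\lambda)}$$
queries. Its gate count exceeds this bound by at most a factor polynomial in $|\Sigma|$ and the bit length of the oracle's answers.

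Halving $\varepsilon$ and taking $\tau=\varepsilon/(2H)$ gives a $(K,\varepsilon)$-planner. The theorem follows from Propositions 1 and 2 below.

### 3.1 From One Large Improvement to Many Small Ones

Fix a policy $\pi$ with kernel $p$. For a *bonus* $b$, which is a real function on decision histories, define
$$W_b(g)=\tfrac18\,\mathbb E_p[r\mid g]+\sum_{h\succeq g}p(h\mid g)\,b(h),$$
$$w_b(h,a)=W_b(ha)-\sum_{a'}p(a'\mid h)W_b(ha'),\qquad (\Gamma b)(h)=\ln\sum_ap(a\mid h)e^{w_b(h,a)}.$$

**Definition 2 (Improvement step).** Put $J=\lceil16\lambda\rceil$ and $k=\lceil\log_2(4J^2)\rceil$. Let $b_0=0$ and $b_{i+1}=\Gamma b_i$. The updated policy is
$$\pi^+(a\mid h)\propto\pi(a\mid h)\,e^{w_{b_k}(h,a)}.$$
Starting from $\pi_0=\pi_\beta$, let $\pi_{j+1}=\pi_j^+$ and $\pi_I=\pi_J$.

At a fixed point of $\Gamma$, this step would maximize $\rho(\sigma)/8-\mathrm{KL}(\sigma\|\pi)$ over $\sigma$. The map $\Gamma$ contracts at a rate independent of $H$, so $k$ iterations are enough.

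**Proposition 1.** The policy $\pi_I$ satisfies both inequalities of Theorem 1.

The proof is in Appendix A.

### 3.2 From the History MDP to a Chain of Projections

Work in the Hilbert space whose basis is the set of trajectories. For a kernel $p$, put
$$\varphi_h=\sum_{x\succeq h}\sqrt{p(x\mid h)}\,|x\rangle,\qquad \Phi_t=\sum_{|h|=t}|\varphi_h\rangle\langle h0^{n-t}|,\qquad E_t=\Phi_t\Phi_t^*.$$

The vectors $\varphi_h$ of one length are orthonormal, and $\varphi_h=\sum_y\sqrt{p(y\mid h)}\,\varphi_{hy}$. Hence $\Phi_t$ is a partial isometry, and $E_0\le E_1\le\dots\le E_n=I$ are projections. We call the family $(\Phi_t)$ the *sampler* of the policy.

Let $D_0=E_0$ and $D_t=E_t-E_{t-1}$, and define
$$D_{\rm odd}=\sum_{t\text{ odd}}D_t,\qquad \mathrm{Low}(X)=\sum_{s>u}D_sXD_u=\sum_{s\ge1}D_sXE_{s-1}.$$

Suppose that $f(h,\cdot)$ has mean zero under $p(\cdot\mid h)$ at every decision history. Put
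$$f_h=\sum_a\sqrt{p(a\mid h)}\,f(h,a)\,\varphi_{ha},\qquad P[f]=\sum_h|f_h\rangle\langle\varphi_h|.$$
The vectors $f_h$ are mutually orthogonal, and $f_h$ lies in the range of $D_{|h|+1}$. Finally, let $\hat r=\sum_xr(x)|x\rangle\langle x|$ and
$$X_t[b]=\tfrac18\hat r+\sum_{|h|\ge t}b(h)\,|\varphi_h\rangle\langle\varphi_h|.$$

The first identity performs policy evaluation at all histories at once.

**Lemma 1 (Evaluation).** We have $E_tX_t[b]E_t=\sum_{|g|=t}W_b(g)|\varphi_g\rangle\langle\varphi_g|$, and
$$P[w_b]=D_{\rm odd}\,\mathrm{Low}(X_0[b]).$$

The second performs the policy update at all histories at once.

**Lemma 2 (Update).** Let $m(h,\cdot)$ have mean zero and variance $v_h$ under $p(\cdot\mid h)$, and suppose that $\|P[m]\|\le1/5$. Let $p^+$ be a kernel that satisfies
$$\sqrt{p^+(a\mid h)}=\sqrt{p(a\mid h)}\;\frac{1-v_h+2m(h,a)}{1+v_h}\tag{1}$$
at decision histories and equals $p$ elsewhere. Put $P_t=(I-E_t)P[m]$ and
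$$C_t=I-2P_t+P_tP_t^*+\mathrm{Low}(P_tP_t^*)-\mathrm{Low}(P_tP_t^*)^*.$$
Then all singular values of $C_t$ are at least $1/2$, and the sampler of $p^+$ is
$$\Phi_t^+=\big(I+2(I-P_t^*)\,C_t^{-1}P_t\big)\Phi_t.\tag{2}$$

Both lemmas are proved in Appendix B. They are useful because $\mathrm{Low}$ can be implemented by binary search over $t$, which costs a power of $\log H$.

**Proposition 2.** The sampler of $\pi_I$ can be encoded with error $\tau^2/2$ within the query and gate bounds of Theorem 1.

The proof is in Appendix C. To act at a history $h$ of length $t$, run this circuit on $|t\rangle|h0^{n-t}\rangle$ and measure position $t+1$. The output state is within distance $\tau$ of $|0\rangle|t\rangle\varphi_h$. This proves Theorem 1.

### 3.3 Applying the Planner to Explicit and Estimated POMDPs

Since $(\ln H)^j\le j!\,H$ for every integer $j\ge0$, we obtain the following.

**Corollary 1 (Explicit POMDPs).** For a POMDP and a behavior FSC given by rational tables, there is a quantum $(K,\varepsilon)$-planner whose running time is a function of $\lambda$ times a polynomial in $H$ and the input size. The degree of the polynomial is an absolute constant.

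For the offline problem we need a comparison class that does not depend on the unknown model. Call $\sigma$ *$K$-covered* if $\prod_t\sigma(a_t\mid h_t)\le e^K\prod_t\pi_\beta(a_t\mid h_t)$ on every trajectory. Such a policy lies in $\Pi_K$ in every model.

**Corollary 2 (SPI without finite histories).** Let $\mathcal M$ be an unknown POMDP with a known bound $|S|$ on its number of states. Assume that $\pi_\beta$ is known and that rewards are part of the observations, so that $r$ is known. Put $d=|S||A|(|S|+|Z|)$. From
$$e^{O(K/\varepsilon^2)}\big(d\log(dH)+\log(1/\delta)\big)$$
independent behavior trajectories, one can select a POMDP $\tilde{\mathcal M}$ with the following property. With probability at least $1-\delta$, the policy $\pi_I$ of $\tilde{\mathcal M}$ satisfies
$$\rho(\pi_I,\mathcal M)\ge\rho(\sigma,\mathcal M)-5\varepsilon$$
for every $K$-covered $\sigma$, including $\sigma=\pi_\beta$.

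The proof is in Appendix D. It selects $\tilde{\mathcal M}$ by exhaustive search. Efficient fitting of general hidden Markov models would already solve learning parity with noise (Mossel and Roch 2006).

## 4 Complexity Analysis

### 4.1 Results

**Theorem 2 (Lower bounds).** There is a constant $\lambda_0$ such that the following holds for rational $\varepsilon\le1/16$ and $\lambda_0\le\lambda\le\sqrt H$. In the worst case over models:

1. Every classical randomized $(K,\varepsilon)$-planner makes $H^{\Omega(\lambda/\log\lambda)}$ queries.
2. Every quantum $(K,\varepsilon)$-planner makes $2^{\Omega(\lambda)}$ queries.

Both bounds apply already to the first two decisions, with two actions, two observations and the uniform behavior policy.

The proof is in Appendix E. Substituting into Theorems 1 and 2 gives the separation.

**Corollary 3 (Superpolynomial speedup).** Let $\varepsilon=1/16$ and $K=\log H/(\log\log H)^3$, with $H\to\infty$. In the oracle model, a quantum planner needs only $H^{1+o(1)}$ queries per decision, while classical planners need
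$$H^{\Omega(\log H/(\log\log H)^4)}.$$

### 4.2 Analysis

**The speedup comes from credit assignment.** The quantity $\|D_{\rm odd}\,\hat r\varphi_\emptyset\|^2$ is the part of the variance of the return that is caused by actions. A quantum algorithm estimates it by measuring $(D_t)$ and reading the parity of $t$. The classical lower bound hides this quantity by spreading it over many steps of tiny influence, and then nests that construction.

**The dependence on $\lambda$ is nearly optimal.** In the range of Theorem 2, the logarithm of the quantum query complexity lies between $\Omega(\lambda)$ and $\log H+O(\lambda\log\lambda\cdot\log(\lambda\log H))$.

## 5 Related Work

SPI under partial observability has been analyzed under finite bisimulation (Simão et al. 2023) and under abstractions of known quality (Engelen et al. 2026). Off-policy evaluation in POMDPs has been analyzed under mixing (Hu and Wager 2023) and under revealing conditions (Zhang and Jiang 2025). We restrict the comparison policies instead of the environment.

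Finite-horizon POMDP planning is PSPACE-hard (Papadimitriou and Tsitsiklis 1987). Quasi-polynomial algorithms exist under conditions on the observations (Golowich et al. 2023; Dobson et al. 2026). Nested simulation removes the dependence on the state space (Kearns et al. 2002), also with entropy regularization (Grill et al. 2019). For optimal stopping, Chen and Goldberg (2018) obtain a nesting depth independent of the horizon.

Quantum algorithms give polynomial speedups for general MDPs with a generative model (Wang et al. 2021). Dunjko et al. (2017) obtain larger separations for special environments built from known oracle problems. Our upper bound holds for every environment. Our separation resembles that for recursive Fourier sampling (Bernstein and Vazirani 1997) in both size and recursive form. Recursively defined unitaries also appear in double-bracket algorithms (Gluza 2024).

Several ingredients are borrowed:

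- KL-proximal policy updates are standard (Peters et al. 2010; Neu et al. 2017).
- Splitting the return into small pieces and solving each by a contraction is Tevzadze's (2008) method for quadratic backward stochastic differential equations. Appendix A is a discrete version, using the classical energy inequalities (Kazamaki 1994).
- The operator $P[f]$ is a martingale paraproduct, and Lemma 5 is the Carleson embedding theorem. Identities like Lemma 1 are known in dyadic harmonic analysis (see Blasco and Pott 2005).
- The logarithmic cost of triangular truncation goes back to Kwapień and Pełczyński (1970).
- Equation (2) is in the spirit of the compact representation of products of reflections (Schreiber and Van Loan 1989).

The main contribution is their combination into a policy update that uses the previous policy only polylogarithmically many times in $H$.

## 6 Conclusions

A trust region makes planning in arbitrary POMDPs fixed-parameter tractable on a quantum computer, with parameter $K/\varepsilon$. With oracle access alone, classical algorithms cannot achieve this. It remains open whether a classical algorithm can do so when the POMDP is given by tables, and whether the quantum cost can be lowered to $2^{O(\lambda)}\mathrm{poly}(H)$.

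## Appendix A: Proof of Proposition 1

Fix a policy $\pi$ with kernel $p$. For a function $u$ on decision histories, define
$$\|u\|_p=\max_g\sum_{h\succeq g}p(h\mid g)\,|u(h)|,$$
where $g$ ranges over all histories. For a function $f(h,a)$, let $\mathsf Ef(h)=\sum_ap(a\mid h)f(h,a)$.

**Lemma 3.** Suppose that $\|u\|_p\le B$, and let $U_g(x)=\sum_{g\preceq h\preceq x}|u(h)|$. Then $\mathbb E_p[U_g^j\mid g]\le j!\,B^j$ for all $j$. Moreover, every policy $\sigma$ satisfies
$$\mathbb E_\sigma U_\emptyset\le2B\,(\mathrm{KL}(\sigma\|\pi)+1).$$

*Proof.* We have $U_g^j\le j!\sum|u(h_1)\cdots u(h_j)|$, where the sum is over chains $g\preceq h_1\preceq\dots\preceq h_j\preceq x$. Take expectations and sum over $h_j$, then $h_{j-1}$, and so on. Each sum contributes at most $B$.

It follows that $\mathbb E_\pi e^{U_\emptyset/(2B)}\le2$. The inequality $\mathbb E_\sigma F\le\mathrm{KL}(\sigma\|\pi)+\ln\mathbb E_\pi e^F$ gives the last claim. ∎

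**Lemma 4.** Let $\mathcal B=\{b\ge0:\|b\|_p\le1/64\}$. For $b,b'\in\mathcal B$,
$$0\le W_b<\tfrac17,\qquad\|\mathsf Ew_b^2\|_p\le\tfrac1{100},\qquad\Gamma b\in\mathcal B,\qquad\|\Gamma b-\Gamma b'\|_p\le\tfrac12\|b-b'\|_p.$$

*Proof.* Write $w=w_b$ and $w'=w_{b'}$. We have $0\le W_b\le1/8+1/64<1/7$, so $|w|<1/7$.

The numbers $w(h,a)$ are the increments, at decision steps, of the Doob martingale of $F=r/8+\sum_{h\preceq x}b(h)$. Orthogonality of martingale increments and Lemma 3 give
$$\|\mathsf Ew^2\|_p\le\max_g\mathrm{Var}_p(F\mid g)\le\big(\tfrac1{16}+\tfrac{\sqrt2}{64}\big)^2<\tfrac1{100}.$$
The same argument gives $\|\mathsf E(w-w')^2\|_p\le2\|b-b'\|_p^2$.

By Jensen's inequality and $e^x\le1+x+x^2$ for $|x|\le1$, we have $0\le\Gamma b\le\mathsf Ew^2$. Thus $\Gamma b\in\mathcal B$.

The logarithm is $1$-Lipschitz on $[1,\infty)$, and $|e^x-1|\le1.1|x|$ for $|x|\le1/7$. Since $w$ and $w'$ have mean zero,
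$$|\Gamma b-\Gamma b'|\le\big|\mathsf E(e^w-w)-\mathsf E(e^{w'}-w')\big|\le1.1\,\mathsf E\big[|w-w'|(|w|+|w'|)\big].$$
By Cauchy–Schwarz, $\|\Gamma b-\Gamma b'\|_p\le1.1\cdot\sqrt2\cdot\frac2{10}\,\|b-b'\|_p$. ∎

*Proof of Proposition 1.* Consider one improvement step, and put $W=W_{b_k}$ and $u=b_{k+1}-b_k$. Lemma 4 gives $\|u\|_p\le2^{-k}\le1/(4J^2)$.

At a decision history, $W(h)=b_k(h)+\sum_ap(a\mid h)W(ha)$. Therefore
$$\ln\frac{\pi^+(a\mid h)}{\pi(a\mid h)}=w_{b_k}(h,a)-b_{k+1}(h)=W(ha)-W(h)-u(h).$$
At observation steps, the increment of $W$ has conditional mean zero under every policy. On trajectories, $W=r/8$.

Let $\sigma\in\Pi_K\cup\{\pi_J\}$ and $\kappa_j=\mathrm{KL}(\sigma\|\pi_j)$. These numbers are finite, since all $\pi_j$ have the same support. Summing the last display along a trajectory and applying Lemma 3 gives
$$\kappa_j-\kappa_{j+1}=\tfrac18\rho(\sigma)-c_j+e_j,\qquad|e_j|\le\frac{\kappa_j+1}{2J^2}.\tag{3}$$
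Here $c_j\in[0,1/7]$ is the value $W(\emptyset)$ in step $j$, which does not depend on $\sigma$.

We have $J\ge32$ and $K\le J/32$, and either $\kappa_0\le K$ or $\kappa_J=0$. By (3), the maximum $\kappa=\max_j\kappa_j$ satisfies
$$\kappa\le\frac J{32}+\frac J7+\frac{\kappa+1}{2J},$$
so $\kappa\le J/5$. Taking $\sigma=\pi_J$ gives $\mathrm{KL}(\pi_I\|\pi_\beta)\le J/5\le4\lambda$.

The bound on $\kappa$ also gives $\sum_j|e_j|\le1/2$. Put $c=\sum_jc_j$ and sum (3) over $j$. For $\sigma\in\Pi_K$ we get $J\rho(\sigma)/8-c\le K+1/2$. For $\sigma=\pi_J$ we get $J\rho(\pi_I)/8-c\ge-1/2$. Hence
$$\rho(\sigma)-\rho(\pi_I)\le8(K+1)/J\le\varepsilon.\qquad∎$$

## Appendix B: The Operator Identities

We use throughout that $\langle\varphi_g,\varphi_h\rangle=\sqrt{p(h\mid g)}$ if $g\preceq h$, and that this inner product is zero if $g$ and $h$ are incomparable.

**Lemma 5.** If $b\ge0$, then $\big\|\sum_hb(h)|\varphi_h\rangle\langle\varphi_h|\big\|\le4\|b\|_p$. In particular, $\|P[f]\|^2\le4\|\mathsf Ef^2\|_p$.

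*Proof.* The operator has the same norm as the Gram matrix $G_{hg}=\sqrt{b(h)b(g)}\langle\varphi_h,\varphi_g\rangle$. Let $Y_{hg}=G_{hg}$ if $h\succeq g$, and $Y_{hg}=0$ otherwise. For $g\preceq g'$,
$$(Y^\top Y)_{gg'}=G_{gg'}\sum_{h\succeq g'}p(h\mid g')b(h)\le\|b\|_pG_{gg'}.$$
Entries at incomparable pairs vanish. All entries are nonnegative, so $\|Y\|^2\le\|b\|_p\|G\|$ and $\|G\|\le2\|Y\|$. Thus $\|G\|\le4\|b\|_p$. For the last claim, use $P[f]^*P[f]=\sum_h\mathsf Ef^2(h)\,|\varphi_h\rangle\langle\varphi_h|$. ∎

*Proof of Lemma 1.* Distinct vectors $\varphi_g$ of length $t$ have disjoint supports. Hence $E_t\hat rE_t=\sum_{|g|=t}\mathbb E_p[r\mid g]\,|\varphi_g\rangle\langle\varphi_g|$. If $g$ is the length-$t$ prefix of $h$, then $E_t\varphi_h=\sqrt{p(h\mid g)}\,\varphi_g$. This proves the first identity.

Since $D_t\varphi_h=0$ for $|h|<t$, we have $D_tX_0[b]=D_tX_t[b]$. For odd $t$ and $|h|=t-1$, the first identity now gives
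$$D_tX_0[b]\varphi_h=D_t\sum_a\sqrt{p(a\mid h)}\,W_b(ha)\,\varphi_{ha}=(w_b)_h.$$
Multiply by $\langle\varphi_h|$ and sum over $h$ and odd $t$. ∎

*Proof of Lemma 2.* The Hermitian part of $C_t$ is $(I-P_t)(I-P_t)^*\ge(4/5)^2I$. This proves the bound on singular values.

Set $m_h=0$ and $v_h=0$ at non-decision histories. Then $P_t=\sum_{|h|\ge t}|m_h\rangle\langle\varphi_h|$. Fix $g$ of length $t$. For $|h|\ge t$, let $\alpha_h=\sqrt{p^+(h\mid g)}$ if $h\succeq g$, and $\alpha_h=0$ otherwise. Put
$$c_h=\frac{\alpha_h}{1+v_h},\qquad y=\sum_{|h|\ge t}c_hm_h,\qquad\psi_s=\sum_{|h|=s}\alpha_h\varphi_h.$$
Then $\psi_t=\varphi_g$ and $\psi_n=\varphi_g^+$. Equation (1) gives
$$\psi_{s+1}-\psi_s=2\sum_{|h|=s}c_h(m_h-v_h\varphi_h).\tag{4}$$
Since $P_t^*m_h=v_h\varphi_h$, summing (4) yields
$$\varphi_g^+=\varphi_g+2(I-P_t^*)y.\tag{5}$$

It remains to identify $y$. From $\alpha_h=\langle\varphi_h,\psi_{|h|}\rangle$ and (4),
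$$(1+v_h)c_h=\langle\varphi_h,\varphi_g\rangle+2\sum_{t\le|h'|<|h|}c_{h'}\big(\langle\varphi_h,m_{h'}\rangle-v_{h'}\langle\varphi_h,\varphi_{h'}\rangle\big).$$
Multiply by $m_h$ and sum over $|h|\ge t$. Since $\langle\varphi_h,m_{h'}\rangle=0$ for $|h'|\ge|h|$, we obtain
$$y+\sum_{|h|\ge t}v_hc_hm_h=P_t\varphi_g+2P_ty-2\,\mathrm{Low}(P_tP_t^*)\,y.$$

The block-diagonal part of $P_tP_t^*$ is
$$P_tP_t^*-\mathrm{Low}(P_tP_t^*)-\mathrm{Low}(P_tP_t^*)^*=\sum_{|h|\ge t}|m_h\rangle\langle m_h|,$$
and it maps $y$ to $\sum v_hc_hm_h$. The preceding equation therefore says $C_ty=P_t\varphi_g$. Substituting in (5) proves (2). ∎

## Appendix C: Proof of Proposition 2

Let $\ell=\lceil\log_2(n+1)\rceil$. Fix a precision $\eta$, to be chosen at the end, and put $L=\ell+\log(1/\eta)$.

**Initial encodings.** A query, a controlled rotation and a second query encode $\hat r$ with error $\eta$. To encode the sampler of $\pi_\beta$, project the last $n-t$ positions onto zero and prepare them in order. At each position, query the next-symbol distribution, prepare its square-root amplitudes, and erase the answer with a second query (Grover and Rudolph 2002). For error $\eta$, this takes $O(H)$ queries. The gate count $c_0$ is $H$ times a polynomial in $|\Sigma|$, the answer length and $L$.

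**Cheap constructions.** Call a construction *cheap* if it has three properties:

- It uses its input circuits $L^{O(1)}$ times.
- If they have size at most $c$, where $c\ge c_0$, its output has size $L^{O(1)}c$.
- If they have error at most $\xi$, its output has error $L^{O(1)}(\xi+\eta)$.

A bounded number of cheap constructions compose to a cheap one. Products and normalized linear combinations of $L^{O(1)}$ terms are cheap. So are adjoints, controls, and preparing a register in $|0\rangle$ and later projecting it onto $|0\rangle$.

Singular value transformations of degree $d=L^{O(1)}$ are also cheap. To check the error, note that for Hermitian contractions the Chebyshev recurrence gives $\|T_j(X)-T_j(Y)\|\le j^2\|X-Y\|$. A polynomial bounded by one has Chebyshev coefficients at most two in absolute value, so it is $2d^3$-Lipschitz on Hermitian contractions. For odd polynomials, Hermitian dilation extends this bound to singular value transformations.

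By Fact 1, an encoding of $X/\alpha$ with $\alpha=L^{O(1)}$ therefore cheaply gives an encoding of:

- **(a)** $X$, if $\|X\|\le1/2$;
- **(b)** $X$, if $X$ is a partial isometry;
- **(c)** $X^{-1}/4$, if all singular values of $X$ are at least $1/2$.

Suppose now that we have encodings of $\hat r$, of the current sampler $(\Phi_t)$, and of $(X_t[b])$ for some $b\in\mathcal B$. Each of the next five steps is cheap.

**Step 1: Triangular truncation.** From $E_t=\Phi_t\Phi_t^*$ we encode $(2E_t-I)/3$, and then $2E_t-I$ by (b). A controlled reflection between two Hadamard gates coherently records the outcome of the measurement $\{E_t,I-E_t\}$.

For $u\in\{0,1\}^i$, let $D_{[u]}$ be the sum of those $D_t$ whose $\ell$-bit index begins with $u$. Binary search with $i$ recorded measurements implements the isometry
$$\Lambda_i=\sum_{u\in\{0,1\}^i}|u\rangle\otimes D_{[u]}.$$
Here $E_t=I$ for $t\ge n$. We have $s>s'$ exactly when $s$ has a one at the first bit where $s$ and $s'$ differ. Hence
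$$\mathrm{Low}(X)=\sum_{i=1}^{\ell}\Lambda_i^*\big(I\otimes|1\rangle\langle0|\otimes X\big)\Lambda_i,$$
where $|1\rangle\langle0|$ acts on the $i$-th recorded bit. An encoding of $X$ thus gives one of $\mathrm{Low}(X)/\ell$. Testing the last bit of $\Lambda_\ell$ encodes $D_{\rm odd}$.

Put $w=w_b$. Lemmas 4 and 5 give $\|P[w]\|\le1/5$, so Lemma 1 and (a) give an encoding of $P[w]$.

**Step 2: Scalar functions.** Say that a function $f$ on histories is *encoded* if the diagonal family $\hat f_t=\sum_xf(x_{\le t})|x\rangle\langle x|$ is encoded. Values at lengths where $f$ is undefined are set to zero.

From an encoded family $(Y_t)$ we can encode $g\mapsto\langle\varphi_g,Y_{|g|}\varphi_g\rangle$. Copy the prefix into a fresh register, apply $\Phi_t^*Y_t\Phi_t$ there, undo the copy, and project that register onto zero.

Taking $Y_t=X_t[b]$ encodes $W_b$, by Lemma 1. Taking $Y_t=\hat f_{t+1}$ encodes the one-step conditional mean of $f$. With (a), we can therefore encode $w$, viewed as a function of the word $ha$ and defined by the same formula at observation steps.

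For $s\in\{1/2,1\}$, let $N_s(h)=\mathsf E e^{sw}(h)$, so that $0\le N_s-1\le1/49$. The exponential series, a conditional mean and (a) encode $4(N_s-1)$. Define two functions of $ha$ by
$$\mu=\frac{e^w-1-w}{w^2}\cdot\frac{\ln N_1(h)}{N_1(h)-1},\qquad\nu=\frac{e^{w/2}-1}{w}\cdot\frac1{\sqrt{N_1(h)}+N_{1/2}(h)},$$
with removable singularities filled in.

In the three encoded variables $w$, $4(N_1-1)$ and $4(N_{1/2}-1)$, both functions are holomorphic near the closed polydisc of radius two. Their Taylor coefficients thus decay geometrically. Truncating at degree $O(\log(1/\eta))$ encodes $\mu$ and $\nu$ up to an absolute constant factor.

**Step 3: Multipliers.** For an encoded function $f$, we can encode
$$M_f=\sum_tD_t\hat f_tD_t=\Lambda_\ell^*\Big(\sum_t|t\rangle\langle t|\otimes\hat f_t\Big)\Lambda_\ell.$$
The operator $\hat f_{|h|+1}$ multiplies $\varphi_{ha}$ by $f(ha)$, and $D_{|h|+1}$ then subtracts the mean. Hence
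$$M_fP[w]=P[fw-\mathsf E(fw)].\tag{6}$$

**Step 4: One application of $\Gamma$.** Since $\mathsf Ew=0$, we have $\mathsf E(\mu w^2)=\ln N_1=\Gamma b$. By (6) and orthogonality,
$$X_t[\Gamma b]=\tfrac18\hat r+P[w]^*(I-E_t)M_\mu P[w].$$
Lemmas 4 and 5 bound its norm by $1/8+1/16$. So (a) gives an encoding of $(X_t[\Gamma b])$.

**Step 5: The policy update.** Take $b=b_k$, and put
$$m=\nu w-\mathsf E(\nu w)=\frac{e^{w/2}-N_{1/2}}{\sqrt{N_1}+N_{1/2}}.$$
By (6), $P[m]=M_\nu P[w]$. Since $|\nu|\le1$, we have $\|P[m]\|\le1/5$.

Let $q=e^{w/2}/\sqrt{N_1}$, so that $\sqrt{\pi^+}=q\sqrt\pi$, and let $c=\mathsf Eq$. Then $m=(q-c)/(1+c)$. Since $\mathsf Eq^2=1$, its variance is $v=(1-c)/(1+c)$. Consequently $(1-v+2m)/(1+v)=q$, which is (1).

We now apply Lemma 2. Encode $P_t$ using (a), then $C_t/(2\ell+4)$ using Step 1, and then $C_t^{-1}/4$ using (c). Equation (2) gives an encoding of $\Phi_t^+/17$. Finally, (b) gives an encoding of $\Phi_t^+$.

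**Total cost.** Each improvement step starts from $X_t[0]=\hat r/8$, applies $\Gamma$ a total of $k$ times, and performs one update. Altogether there are $N=J(k+1)=O(\lambda\log\lambda)$ cheap stages. The final circuit makes $HL^{O(N)}$ queries, has $c_0L^{O(N)}$ gates, and has error $L^{O(N)}\eta$.

Choose
$$\log(1/\eta)=c_1N\log\big(N+\ell+\log(1/\tau)\big)+\log(2/\tau^2)$$
with a sufficiently large constant $c_1$. Then the error is at most $\tau^2/2$, and $L=(\lambda\log(H/\tau))^{O(1)}$. ∎

## Appendix D: Proof of Corollary 2

Let $B=e^{(4\lambda+1)/\varepsilon}$ and $\Delta=\varepsilon/B$. Round the initial belief and every row of the two kernels to total variation accuracy $\Delta/(6(2H+1))$. This gives a finite class $\mathcal Q$ of POMDPs with $\log|\mathcal Q|=O(d\log(dH/\Delta))$. By coupling, one member has a behavior trajectory law within $\Delta/6$ of the true one.

We use the minimum distance estimate (Devroye and Lugosi 2001, Chapter 6). From $O(\Delta^{-2}\log(|\mathcal Q|/\delta))$ samples, with probability at least $1-\delta$, it selects a member whose total variation error is at most three times the best error in the class plus $\Delta/2$. The selected model $\tilde{\mathcal M}$ therefore has error at most $\Delta$.

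Let $\pi$ be either $\pi_I$ or a $K$-covered policy. Its likelihood ratio $F=\prod_t\pi(a_t\mid h_t)/\pi_\beta(a_t\mid h_t)$ is the same function in both models. In $\tilde{\mathcal M}$ we have $\mathbb E_\pi\ln F\le4\lambda$. The negative part of $\ln F$ has expectation at most $1/e$, because $x\ln x\ge-1/e$. Markov's inequality gives $\mathbb P_\pi(F>B)\le\varepsilon$ in $\tilde{\mathcal M}$.

Splitting trajectories according to whether $F>B$ shows that the laws of $\pi$ in the two models are within total variation $\varepsilon+B\Delta=2\varepsilon$. Apply this to $\pi_I$ and to $\sigma$, and apply Proposition 1 in $\tilde{\mathcal M}$. The total loss is at most $5\varepsilon$. ∎

## Appendix E: Proof of Theorem 2

Consider a binary tree of even depth $d$ in which actions alternate with fair observations. The behavior policy is uniform, and the leaves carry labels in $\{0,1\}$. For $q<1$, define a partial Boolean function $F_{d,C,q}$ of the labels:

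- It equals $1$ if some policy with likelihood ratio at most $C$ has value $1$.
- It equals $0$ if every policy has value at most $q$.

Write $\mathsf R$ for randomized query complexity with error $1/3$.

**Lemma 6.** For all sufficiently large $m$, $\mathsf R(F_{4m,2,31/32})\ge m^{1/4}/4$.

*Proof.* We define two distributions $\mathcal D_1$ and $\mathcal D_0$ on labels. Assign a height $Y$ to each node of depth at most $2m$, with $Y(\emptyset)=0$. Under $\mathcal D_1$ the decision nodes are *active*, and under $\mathcal D_0$ the observation nodes are. The children of an active node $h$ receive heights $Y(h)+1$ and $Y(h)-1$ in an independent random order. The children of an inactive node inherit its height.

Let $\chi(y)$ be $1+y/\sqrt m$ clipped to $[0,1]$. In the last $2m$ steps, actions have no effect. For each node $u$ of depth $2m$ and each sequence $z$ of the last $m$ observations, draw an independent label with mean $\chi(Y(u))$.

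*Values under $\mathcal D_1$.* The agent controls the $m$ height increments. It can draw them as a simple random walk conditioned to end at a nonnegative height. This policy has likelihood ratio at most two and value one.

*Values under $\mathcal D_0$.* Under every policy, $Y(u)$ is a sum of $m$ independent fair signs. The Paley–Zygmund inequality and symmetry give $\Pr(Y(u)\le-\sqrt m/2)\ge3/32$. Hence $\mathbb E\chi(Y(u))\le61/64$.

By Hoeffding's inequality, the average label below every $u$ is at most $\chi(Y(u))+1/64$, except with probability $4^m\exp(-2^{m+1}/64^2)$. This is at most $1/8$ for large $m$. Outside this event, every policy has value at most $31/32$.

*Indistinguishability.* Run a deterministic algorithm with $Q$ queries on both distributions. We may assume that it never repeats a pair $(u,z)$. Reveal heights only along queried paths. We maintain the following invariant while the answers agree: after $j$ queries, the two heights of every revealed node differ by at most $2j$.

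The edge on which a new path leaves the revealed subtree increases the difference by at most one. Below that edge, the increments are fresh fair signs, at alternating depths in the two trees. Use the same sequence of signs in both. The numbers of signs used so far always differ by at most one, so the difference grows by at most one more. This preserves the invariant.

The $j$-th answers can thus be coupled to differ with probability at most $2j/\sqrt m$. The two transcripts are within total variation $2Q^2/\sqrt m$, which is at most $1/8$ for $Q\le m^{1/4}/4$. By averaging, the same bound holds for randomized algorithms. An algorithm with error $1/3$ would distinguish the distributions with advantage at least $1/3-1/8>1/8$. ∎

**Amplification.** Let $\kappa$ be a positive integer and $s=\lceil32\ln(2\kappa)\rceil$. Play $s$ copies of one labeled tree in sequence, and multiply the resulting labels. Value one with ratio two becomes value one with ratio $2^s$. Value at most $31/32$ becomes value at most $(31/32)^s\le1/(2\kappa)$. A query to the new tree costs $s$ queries to the old one. Hence $G=F_{4ms,\,2^s,\,1/(2\kappa)}$ satisfies
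$$\mathsf R(G)\ge m^{1/4}/(4s).$$

**Composition.** Let $G_\kappa$ be the $\kappa$-fold composition of $G$ with itself. Its inputs label a tree of depth $4ms\kappa$. On a valid input, each node whose depth is a multiple of $4ms$ has a Boolean type, namely the value of its subformula.

If the root has type one, concatenating the winning policies gives value one with ratio at most $2^{s\kappa}$. From a node of type zero, any policy reaches type one at the next level with probability at most $1/(2\kappa)$. So if the root has type zero, every policy has value at most $1/2$.

Gavinsky et al. (2019, Corollary 1 of the arXiv version) prove that $\mathsf R(f\circ g)=\Omega\big(\mathsf R_{4/9}(f)\sqrt{\mathsf R(g)}\big)$ for every relation $f$ and partial Boolean function $g$. Here $\mathsf R_{4/9}$ allows error $4/9$. For partial Boolean $f$, majority voting gives $\mathsf R_{4/9}(f)=\Theta(\mathsf R(f))$. Induction yields, for an absolute constant $c>0$,
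$$\mathsf R(G_\kappa)\ge\big(c\,m^{1/8}/\sqrt s\big)^\kappa.$$

Take the largest $\kappa$ with $s\kappa+1\le\lambda/16$, and let $m=\lfloor H/\lambda\rfloor$. Then $\kappa=\Theta(\lambda/\log\lambda)$, $m\ge\sqrt H/2$ and $s=O(\log H)$. For large $\lambda_0$, this gives $\mathsf R(G_\kappa)=H^{\Omega(\lambda/\log\lambda)}$.

**Reduction to planning.** Build the following model. The first action has no effect. With probability $16\varepsilon$, the first observation offers a choice, and otherwise the return is zero. When the choice is offered, the second action either secures return $3/4$ or enters the tree of $G_\kappa$. This takes $2+2ms\kappa\le H$ rounds, and we pad with idle rounds. Taking histories as states makes the model a finite POMDP.

If $G_\kappa=1$, consider the policy that enters and wins when the choice is offered, and otherwise follows $\pi_\beta$. Its divergence is at most $16\varepsilon(s\kappa+1)\ln2\le K$. If $G_\kappa=0$, the policy that secures $3/4$ lies in $\Pi_K$ as well.

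In either case, the wrong second action loses at least $1/4$, conditional on the choice being offered. A $(K,\varepsilon)$-planner must therefore choose correctly with conditional probability at least $3/4$. Each oracle query reveals at most one label. Simulating the planner's first two decisions thus computes $G_\kappa$, which proves part 1.

For part 2, replace the tree by $j=\lfloor\lambda/16\rfloor-1$ rounds whose label depends only on the actions. Promise that at most one action sequence has label one. The same reduction decides whether such a sequence exists. This takes $\Omega(2^{j/2})$ quantum queries (Bennett et al. 1997). ∎
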